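\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\dd{{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\Tr{{\rm Tr}\,}
\def\cH{{\mathcal H}}
\def\cW{{\mathcal W}}
\def\cD{{\mathcal D}}
\def\ve{\varepsilon}

\title{Disordered bosons on Bethe lattices: direct Mott--superfluid transition and isolated eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ground states of the Bose--Hubbard model with uniformly distributed on-site energies on random regular graphs of connectivity $k+1\ge3$. We prove that, in an explicit window of the chemical potential $\mu$, a non-integer density forces Bose--Einstein condensation, so that the window contains no Bose glass. We deduce that the transition from the Mott insulator to the superfluid is direct in two regimes. The first is strong repulsion at any fixed connectivity, when the disorder is weak enough for the Anderson model of the quasi-particles to have an isolated lowest eigenvalue. The second is large but finite connectivity, with fixed repulsion and disorder width $W$, bounded $\mu\ge0$ and bounded total hopping $J=(k+1)t$, when $W\le(\frac12-\eta)J\ln(k+1)$ for a fixed $\eta>0$. This regime includes the tips of the Mott lobes. The results confirm a possibility raised by Biroli, Semerjian and Tarzia. Phases are defined in the thermodynamic limit, along subsequences for which the energy density converges.
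\end{abstract}

\section{Introduction}

At zero temperature, repulsive bosons on a clean lattice are expected to form either a Mott insulator, which is incompressible and has integer density, or a superfluid. A random potential allows a third phase, the Bose glass, which is compressible and gapless but has no condensate. Fisher, Weichman, Grinstein and Fisher \cite{FWGF} asked whether this glass always lies between the other two phases. After twenty years of debate the accepted answer in finite dimension is yes. It rests on the theorem of inclusions \cite{Pollet,Gurarie}: close to the transition the insulator contains rare, arbitrarily large regions which are locally superfluid, and these destroy its gap.

Biroli, Semerjian and Tarzia \cite{BST} pointed out a reason to doubt this on Bethe lattices. They found by the cavity method that the Anderson model on a random regular graph has, at weak disorder, a delocalized lowest eigenvalue separated from the band. Particles added to a Mott insulator might enter this state before any rare region can hold them. They concluded that a direct transition could not be ruled out, and left the interacting problem open.

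The one-particle problem has since been studied further. Aizenman and Warzel proved that the band edge on the tree is delocalized at weak disorder \cite{AW}, and the relation between the isolated eigenvalue and the onset of localization is analyzed in ref.~\cite{TCT}. For interacting bosons on Bethe lattices there are cavity and numerical studies, without disorder \cite{STZ} and with it \cite{IM,DLL}. Rigorous results on the Mott transition concern hard-core bosons \cite{ALSSY,FFU}, the complete graph \cite{BD,DPZ}, and the limit of infinite connectivity \cite{FPP,FLPP}. Results of the last two kinds cannot decide the question, because a glass at finite connectivity could be arbitrarily thin and have an arbitrarily small compressibility. We know of no earlier proof of a direct transition for the disordered Bose--Hubbard model at finite connectivity.

The aim of this work is to give one. The main step is an inequality, valid on every finite connected regular graph, which bounds the distance of the density from an integer in terms of the condensate density (Theorem~\ref{th_ineq}). On a Bethe lattice it excludes any glass from an explicit window of chemical potential (Theorem~\ref{th_window}). We then show that the Mott phase ends inside this window in two regimes. At large connectivity this holds for disorder up to the scale $t\,k\ln k$, the other parameters staying in a bounded range (Theorem~\ref{th_large}). At every connectivity $k+1\ge 3$ it holds for strong enough repulsion whenever the quasi-particles have an isolated eigenvalue (Theorem~\ref{th_iso}), which is the mechanism suggested in ref.~\cite{BST}.

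We use world-lines in which particles run forward in time and holes backward. Such lines, and their domination by random walks, were used in refs.~\cite{ALSSY,FFU} to establish insulating phases of hard-core bosons, and recently for the fermionic Mott gap \cite{Hubbard}. Here they are used to prove condensation, in a regime where the random walk expansion diverges. We erase only a finite piece of a line. What remains is a Green function, hence a positive matrix, and the spectral gap of the graph can be applied to it.

\section{Model and world-line inequalities}
\label{sec_model}

Let $A$ be the adjacency matrix of a connected regular graph with $N$ sites and connectivity $d=k+1\ge3$. The Hamiltonian is
\begin{equation}
\cH=-t\sum_{i,j}A_{ij}\,b_i^\dagger b_j+\sum_i h_i(\hat n_i),\qquad
h_i(m)=\frac U2m(m-1)+(\epsilon_i-\mu)m ,
\end{equation}
where $b_i^\dagger,b_i$ are bosonic operators, $\hat n_i=b_i^\dagger b_i$, $t,U>0$ and $|\epsilon_i|\le W/2$. By a ground state we mean a normalized minimizer $\Psi$ of $\cH$ on the whole Fock space which has a definite number $M=\rho N$ of particles. Its energy is denoted by $E$, or $E(\mu)$. By the Perron--Frobenius theorem we can take its components in the occupation basis to be positive. The hopping term is at least $-td\sum_i\hat n_i$, and $E\le0$. It follows that $\rho$, $N^{-1}\sum_i\la\hat n_i^2\ra$ and $|E|/N$ are bounded uniformly in $N$, locally uniformly in the parameters.

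With $\gamma_{ij}=\la b_i^\dagger b_j\ra\ge0$ and $B=N^{-1/2}\sum_ib_i$, the condensate density is
\begin{equation}
\rho_0=\frac1N\la B^\dagger B\ra=\frac1{N^2}\sum_{i,j}\gamma_{ij}.
\end{equation}
If $\rho_0\to0$ then no mode at all is macroscopically occupied, since H\"older's inequality gives $\sum\gamma_{ij}^2\le(\sum\gamma_{ij})^{2/3}(\sum\gamma_{ii}^2\gamma_{jj}^2)^{1/3}\le CN^2\rho_0^{2/3}$. The Green function is
\begin{equation}
G_{ij}(u)=\begin{cases}\la b_i\,e^{-u(\cH-E)}\,b_j^\dagger\ra,&u>0,\\[2pt]
\la b_j^\dagger\,e^{u(\cH-E)}\,b_i\ra,&u<0.\end{cases}
\end{equation}
The densities of states $\cD^\pm$ for adding and removing a particle are the measures on $[0,\infty)$ defined by $N^{-1}\Tr G(\pm u)=\int e^{-u\omega}\cD^\pm(\dd\omega)$ for $u>0$.

Let $P$ be the projector on constant vectors and $\Lambda=\|A-dP\|$. We call a sequence of graphs and energies with $N\to\infty$ \emph{typical} if it has the following properties.
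\begin{itemize}
\item[(T1)] $\limsup\Lambda\le2\sqrt k$.
\item[(T2)] For each $r$, the ball of radius $r$ around a uniformly chosen site, with its energies, converges in law to the ball of the infinite regular tree with independent energies uniform on $[-W/2,W/2]$.
\item[(T3)] $E/N$ converges for all $t,U,\mu$. We denote the limit by $e(\mu)$.
\end{itemize}
For random regular graphs with independent uniform energies, (T1) holds in probability by Friedman's theorem \cite{Friedman}. So does (T2), because these graphs are locally trees \cite{Wormald}. Any sequence of sizes thus has a subsequence along which both hold almost surely. Since $E/N$ is concave in $(t,U,\mu)$ and locally bounded, (T3) holds along a further subsequence. Our statements on the Bethe lattice are valid for every typical sequence and every choice of ground states.

For an integer $n\ge1$, the \emph{plateau} $[\mu_n^-,\mu_n^+]$ is the set of maximizers of the concave function $F_n(\mu)=e(\mu)+n\mu$. It may be a single point. The variational inequality $E(\mu')\le E(\mu)-(\mu'-\mu)\rho N$ shows that
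\begin{equation}
\label{eq_plateau}
\begin{split}
\mu_n^-<\mu<\mu_n^+\ &\Longrightarrow\ \rho\to n,\\
\rho\to n\text{ along a subsequence}\ &\Longrightarrow\ \mu_n^-\le\mu\le\mu_n^+ .
\end{split}
\end{equation}
We say that the system is \emph{superfluid} if $\liminf\rho_0>0$. It is a \emph{Mott insulator} if $\mu$ is in the interior of a plateau, $\rho_0\to0$, and $\cD^\pm([0,\Delta])\to0$ for some $\Delta>0$.

In the rest of this section we fix $n\ge1$ and take $\mu$ in the interval
\[
I_n=\big(U(n-1)+W/2,\ Un-W/2\big).
\]
Every $h_i$ is then minimal at $n$. A particle costs $p_i=Un+\epsilon_i-\mu$ and a hole costs $q_i=\mu-\epsilon_i-U(n-1)$. We put
\begin{equation}
g_i(u)=\begin{cases}(n+1)\,e^{-p_iu},&u>0,\\ n\,e^{q_iu},&u<0,\end{cases}
\qquad \chi_i=\int g_i(u)\,\dd u=\frac{n+1}{p_i}+\frac n{q_i}.
\end{equation}
We write $g\ge g_i$ and $\chi=\chi(\mu)\ge\chi_i$ for the same quantities computed with the smallest possible costs, $p=Un-W/2-\mu$ and $q=\mu-W/2-U(n-1)$. Note that $\int|u|g_i\le\chi_i^2$ and $\int|u|g\le\chi^2$.

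We now expand $1=\la\Psi,e^{-2T(\cH-E)}\Psi\ra$ in powers of $t$. A configuration is a family of piecewise constant occupation numbers $m_i(\tau)\ge0$, $\tau\in[-T,T]$, which change by finitely many jumps at distinct times. A jump $i\to j$ along an edge consists of a unit down-step of $m_i$ and a simultaneous unit up-step of $m_j$. The \emph{level} of a step is the larger of the two values that it connects. With respect to Lebesgue measure on the jump times, the weight of a configuration is
\begin{equation}
\label{eq_weight}
\begin{gathered}
e^{2TE}\,\Psi(m(-T))\,\Psi(m(T))\;t^{\#{\rm jumps}}\prod_iw_i(m_i),\\
w_i(m_i)=e^{-\int h_i(m_i(\tau))\dd\tau}\prod_{\rm steps}\sqrt{\rm level}.
\end{gathered}
\end{equation}
This is the law of a stationary irreducible Markov chain on the finite set of $M$-particle configurations. If one adds an unpaired down-step at $(i,\tau)$ and an unpaired up-step at $(j,\tau')$, the same weight has total mass $G_{ij}(\tau-\tau')$.

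We regard site $i$ as carrying $|m_i-n|$ excitations, which are particles if $m_i>n$ and holes if $m_i<n$. Those present at time $-T$ are given fixed labels. Each step is the birth or the death of an excitation. At a death with $a$ excitations present just before it, we choose uniformly which of them dies. A history with these choices is called \emph{marked}, and has weight $\tilde w_i=w_i\prod_{\rm deaths}a^{-1}$. Summing over the marks gives back $w_i$.

The lifetime of an excitation is a \emph{segment}, which is \emph{interior} if it does not touch $\pm T$. Particle segments are oriented forward in time and hole segments backward. The \emph{displacement} $u$ of a segment is its length, counted with this sign. An interior segment always runs from an up-step to a down-step. Hence each jump leads from the end of one segment to the start of another, and the segments form oriented lines, which are closed or open.

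\begin{lemma}
\label{lem_remove}
Deleting an interior segment of displacement $u$ from a marked history at site $i$ leaves a marked history with the same boundary values. Its weight $\tilde w_i'$ satisfies $\tilde w_i\le g_i(u)\,\tilde w_i'$.
\end{lemma}

\begin{proof}
The deletion lowers $|m_i-n|$ by one along the segment. The other births and deaths keep their type and their pairing, so the result is a marked history.

At each level, the number of births minus the number of deaths is fixed by $m_i(\pm T)$. Up to a factor depending only on these boundary values, we therefore have
\[
\tilde w_i=e^{-\int h_i(m_i)\dd\tau}\prod_{\rm deaths}c_a,\qquad
c_a=\begin{cases}(n+a)/a&\text{for particles},\\ (n+1-a)/a&\text{for holes}.\end{cases}
\]
In both cases $c_a$ decreases with $a$. The death of the deleted segment contributes at most $c_1$, which is $n+1$ or $n$. The factors of the other deaths can only increase under the deletion. Finally $h_i$ is convex, so the deletion lowers $\int h_i$ by at least $p_i|u|$ for a particle and $q_i|u|$ for a hole.
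\end{proof}

The random choice of the dying excitation matters here. The factor $1/a$ turns the Bose enhancement $n+a$ into a decreasing function of $a$.

\begin{lemma}
\label{lem_lines}
Let $\mu\in I_n$ and $\ell\ge1$. Every ground state satisfies
\begin{equation}
\label{eq_winding}
N|\rho-n|\le t^{\ell+1}\sum_{i_0,\dots,i_{\ell+1}}\int_{{\mathbb R}^\ell}|u_1|\,
G_{i_0i_{\ell+1}}(-u_1-\dots-u_\ell)\prod_{r=1}^\ell g_{i_r}(u_r)\,\dd u_r ,
\end{equation}
where the sum runs over walks on the graph. Moreover, for $u\neq0$ and with $*$ denoting convolution,
\begin{equation}
\label{eq_green}
G_{ij}(u)\le\sum_{r=0}^{\ell-1}t^r(A^r)_{ij}\,g^{*(r+1)}(u)+t^\ell\int g^{*\ell}(v)\,\big(G(u-v)A^\ell\big)_{ij}\,\dd v .
\end{equation}
\end{lemma}

\begin{proof}
We keep $N$ fixed and let $T\to\infty$.

\emph{Segments are short compared with $T$.} First, $M\ge n$. Indeed
\begin{equation}
\label{eq_comm}
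[\cH,B^\dagger]=-td\,B^\dagger+N^{-1/2}\sum_ib_i^\dagger(U\hat n_i+\epsilon_i-\mu).
\end{equation}
If $M<n$, the last bracket is negative on every configuration. By positivity of $\Psi$, the vector $B^\dagger\Psi$ would then have energy below $E$, which is impossible. So for every $i$ the chain visits the set $\{m_i=n\}$.

Let $L_T\le2T$ be the length of the longest interval on which one given occupation number differs from $n$, maximized over the sites. No segment is longer than $L_T$. By the ergodic theorem $L_T/T\to0$ in probability, hence in mean. This remains true with two unpaired steps at fixed times. Outside the interval between them the weight describes the same chain, started from laws which do not depend on $T$.

\emph{Erasing a chain.} Call a \emph{chain} a sequence of consecutive interior segments of an open line. Erase these segments and all jumps attached to them. A step which was paired with an end of the chain becomes unpaired, and what remains is a marked configuration with the same boundary values. The original configuration is recovered from this remainder and from the sites and times of the chain. The Lebesgue measure factorizes into that of the erased jumps and that of the others. By Lemma~\ref{lem_remove}, applied once for each segment, the original weight is at most the weight of the remainder times a factor $t$ for each erased jump and a factor $g_i(u)$ for each erased segment. A sum over configurations with a distinguished chain is therefore bounded by the unconstrained sum over the chain and the remainder.

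\emph{Proof of (\ref{eq_winding}).} Consider configurations without unpaired steps. The sum of all displacements is $\int\sum_i(m_i-n)\dd\tau=2TN(\rho-n)$. Closed lines contribute zero to it. Open lines start and end at $\pm T$, and there are at most $2(M+nN)$ of them. In each open line, all segments but at most $\ell+1$ are the first segment of a chain of length $\ell$. Taking expectations,
\[
2TN|\rho-n|\le{\mathbb E}\sum_{\text{chains of length }\ell}|u_1|+2(\ell+1)(M+nN)\,{\mathbb E}L_T .
\]
A chain on the sites $i_1,\dots,i_\ell$ has $\ell+1$ distinct jumps $i_r\to i_{r+1}$, at times $\tau_r$ for $0\le r\le\ell$. Its displacements are $u_r=\tau_r-\tau_{r-1}$. The remainder has an unpaired down-step at $(i_0,\tau_0)$ and an unpaired up-step at $(i_{\ell+1},\tau_\ell)$. Such configurations have total mass $G_{i_0i_{\ell+1}}(\tau_0-\tau_\ell)$. The integral over $\tau_0$ gives at most $2T$. Dividing by $2T$ and letting $T\to\infty$ yields (\ref{eq_winding}).

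\emph{Proof of (\ref{eq_green}).} Put an unpaired up-step at $(j,0)$ and an unpaired down-step at $(i,u)$. Follow the line starting at $(j,0)$ for at most $\ell$ segments. There are three cases.
\begin{itemize}
\item The line reaches $\pm T$. Then $L_T\ge T/\ell$, and the weight of this case tends to zero.
\item It ends at $(i,u)$ after $r+1\le\ell$ interior segments. Erasing them leaves a configuration without unpaired steps, and these have total mass one.
\item It has $\ell$ interior segments, each followed by a jump. Erasing them moves the unpaired up-step to some point $(j',v)$, and the remainders have total mass $G_{ij'}(u-v)$.
\end{itemize}
The last two cases give the two terms of (\ref{eq_green}).
\end{proof}

\section{Phase diagram, condensate and density of states}
\label{sec_pd}

Since $\cH-E\ge0$ on the whole Fock space, $G(u)$ is a real symmetric matrix with $0\le G(u)\le\gamma+1$ in the sense of quadratic forms. In particular $\Tr G\le N(\rho+1)$ and $\Tr PG\le N\rho_0+1$. Writing $A^\ell=(A-dP)^\ell+d^\ell P$, we get for all $u$ and $\ell\ge1$
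\begin{equation}
\label{eq_spec}
\frac1N\Tr[A^\ell G(u)]\le(\rho+1)\,\Lambda^\ell+\Big(\rho_0+\frac1N\Big)d^\ell .
\end{equation}
In the absence of a condensate, walks of length $\ell$ are thus effectively counted by $\Lambda^\ell$ instead of $d^\ell$.

\begin{theorem}
\label{th_ineq}
Consider any finite connected $d$-regular graph, any energies with $|\epsilon_i|\le W/2$, and $\mu\in I_n$. Every ground state satisfies, for all integers $\ell\ge2$,
\begin{equation}
\label{eq_main}
|\rho-n|\le(\rho+1)\,(t\Lambda\chi)^\ell+\Big(\rho_0+\frac1N\Big)(td\chi)^\ell .
\end{equation}
If the matrix ${\rm diag}(1/\chi_i)-tA$ is positive definite, then $\rho=n$ exactly.
\end{theorem}

\begin{proof}
The entries of $G$ are non-negative, so we may replace $g_i$ by $g$ in (\ref{eq_winding}). The sum over walks becomes $\Tr[A^{\ell+1}G]$, which we bound by (\ref{eq_spec}). The remaining integral is at most $\chi^{\ell+1}$. This is (\ref{eq_main}) with $\ell+1$ in place of $\ell$.

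For the second statement we use instead $G_{ij}\le M+1$. With $D={\rm diag}(\chi_i)$ and ${\bf 1}=(1,\dots,1)$, this gives
\[
N|\rho-n|\le(M+1)\,{\bf 1}\cdot tAD^2\,(tAD)^{\ell-1}\,tA{\bf 1}.
\]
The spectral radius of $tAD$ is the largest eigenvalue of $D^{1/2}tAD^{1/2}$, a symmetric matrix with non-negative entries. By assumption it is less than one, so the right side vanishes as $\ell\to\infty$.
\end{proof}

We also need the converse fact that a condensate is compressible. The proof combines the trial state of Horsch and von der Linden \cite{HL} with a displacement of the field. A related statement on the charge gap is in ref.~\cite{TW}.

\begin{lemma}
\label{lem_compress}
For every $\mu$ there is a constant $C$, independent of $N$, such that for $0<\delta\le1$
\[
2E(\mu)-E(\mu+\delta)-E(\mu-\delta)\ge N\rho_0\,\delta^2/C-C .
\]
\end{lemma}

\begin{proof}
By (\ref{eq_comm}),
\[
\la B(\cH-E)B^\dagger\ra+\la B^\dagger(\cH-E)B\ra=\la[B,[\cH,B^\dagger]]\ra=\kappa,
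\]
where $\kappa=2U\rho+N^{-1}\sum_i\epsilon_i-\mu-td$ is bounded. Both terms on the left are non-negative, and $\|B^\dagger\Psi\|^2=N\rho_0+1$. Hence the normalized state $\Phi=(\Psi+B^\dagger\Psi/\|B^\dagger\Psi\|)/\sqrt2$ satisfies
\[
\la\cH\ra_\Phi\le E+\kappa/2,\qquad \sum_i\la b_i\ra_\Phi\ge\frac N2\sqrt{\rho_0},\qquad\la b_i^2\ra_\Phi=0 .
\]
Let $\la\cdot\ra_z$ be the expectation in $\exp[z\sum_i(b_i^\dagger-b_i)]\Phi$. It is obtained from that in $\Phi$ by substituting $b_i+z$ for $b_i$. For $z\ge0$ this gives
\begin{align*}
\la\cH\ra_z+\la\cH\ra_{-z}&=2\la\cH\ra_\Phi+2z^2(N\kappa+U)+UNz^4,\\
\sum_i\big(\la\hat n_i\ra_z-\la\hat n_i\ra_{-z}\big)&\ge2zN\sqrt{\rho_0}.
\end{align*}
Use the displacements $\pm z$ as trial states at $\mu\pm\delta$. For $z\le1$ and a suitable constant $C\ge\sqrt\rho$,
\[
E(\mu+\delta)+E(\mu-\delta)\le2E(\mu)+C+CNz^2-2\delta zN\sqrt{\rho_0}.
\]
We conclude by choosing $z=\delta\sqrt{\rho_0}/C$.
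\end{proof}

We now turn to the Bethe lattice and define the window
\begin{equation}
\label{eq_window}
\cW_n=\Big\{\mu\in I_n:\ 2\sqrt k\,t\Big(\frac{n+1}{Un-W/2-\mu}+\frac n{\mu-W/2-U(n-1)}\Big)<1\Big\}.
\end{equation}
The condition reads $2\sqrt k\,t\chi(\mu)<1$. As $\chi$ is convex, $\cW_n$ is an open interval, possibly empty.

\begin{theorem}
\label{th_window}
Consider a typical sequence and $\mu\in\cW_n$.
\begin{itemize}
\item[(i)] If $\rho_0\to0$ along a subsequence, then along it $\rho\to n$, and $\cD^\pm([0,\Delta])\to0$ for every $\Delta>0$ with $\mu\pm\Delta\in\cW_n$.
\item[(ii)] If $\mu\notin[\mu_n^-,\mu_n^+]$, the system is superfluid.
\item[(iii)] If $\mu_n^-<\mu<\mu_n^+$, the system is a Mott insulator.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Letting first $N\to\infty$ and then $\ell\to\infty$ in (\ref{eq_main}) gives $\rho\to n$. Next take the normalized trace of (\ref{eq_green}). We use $N^{-1}\Tr A^r\le\Lambda^r+d^r/N$ in the first term and (\ref{eq_spec}) in the second. The same two limits give
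\[
\limsup\frac1N\Tr G(u)\le\sum_{r\ge0}(2\sqrt k\,t)^r g^{*(r+1)}(u).
\]
Let $\mu+\zeta\in\cW_n$. The function $e^{\zeta u}g(u)$ is at most $n+1$ and has integral $\chi(\mu+\zeta)$. Therefore
\begin{equation}
\limsup\frac1N\Tr G(u)\le\frac{(n+1)\,e^{-\zeta u}}{1-2\sqrt k\,t\chi(\mu+\zeta)} .
\end{equation}
We have $\cD^+([0,\Delta])\le e^{\Delta u}N^{-1}\Tr G(u)$ for $u>0$. The claim for $\cD^+$ follows by taking $\zeta$ slightly larger than $\Delta$ and $u\to\infty$. For $\cD^-$ take $\zeta$ slightly smaller than $-\Delta$ and $u\to-\infty$.

(ii) Otherwise (i) would give $\rho\to n$ along a subsequence, contradicting (\ref{eq_plateau}).

(iii) The function $e$ is affine near $\mu$, so $\rho_0\to0$ by Lemma~\ref{lem_compress}. The gap follows from (i).
\end{proof}

An edge of a plateau of positive length which lies in $\cW_n$ is thus a direct transition. At the edge itself, (i) still forbids a gapless state without condensate. Note also that the gap in the density of states stays open as the edge is approached from the Mott side. This is what one expects if the transition is driven by a single mode, of weight $1/N$ in the density of states. Property (T2) was not used, so the theorem holds for any arrangement of the energies in $[-W/2,W/2]$.

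It remains to show that the edges of the plateau do fall inside the window. Rough energy estimates are enough for this, and they occupy the next two sections.

\section{Variational bounds and the large connectivity limit}
\label{sec_large}

Here $\mu$ need not belong to any $I_n$. Let $n_i$ be a minimizer of $h_i$, and put
\[
p_i=h_i(n_i+1)-h_i(n_i),\qquad q_i=h_i(n_i-1)-h_i(n_i),\qquad E_{\rm at}=\sum_ih_i(n_i),
\]
with $q_i=\infty$ if $n_i=0$. For $\mu\in I_n$ this agrees with the previous notation. The local gap $v_i=\min(p_i,q_i)$ is the distance from $\mu-\epsilon_i$ to the set $\{0,U,2U,\dots\}$. Let $\bar n\ge1$ be an upper bound on the $n_i$. In the next two lemmas $C$ denotes constants depending only on $\bar n$.

\begin{lemma}
\label{lem_lower}
Let $K$ be a real symmetric matrix with $\|K\|\le\ve$, where $0<\ve\le U/(3\bar n+3)$. In every normalized state $\psi$ with finitely many particles,
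\[
\Big\la\sum_ih_i(\hat n_i)-\sum_{i,j}K_{ij}b_i^\dagger b_j\Big\ra\ge E_{\rm at}-C\sum_i\frac{\ve^2}{v_i+\ve}-\bar n\sum_i|K_{ii}| .
\]
\end{lemma}

\begin{proof}
Write $b_i=\alpha_i+\beta_i^\dagger$, with $\alpha_i=b_i1_{\hat n_i>n_i}$ and $\beta_i=b_i^\dagger1_{\hat n_i<n_i}$. Then $\|[\beta_i,\beta_i^\dagger]\|\le\bar n$. Put $S_i=\|\alpha_i\psi\|^2+\|\beta_i\psi\|^2$. In $\sum K_{ij}\la b_i^\dagger b_j\ra$, the terms $\alpha_i^\dagger\alpha_j$ and $\beta_i\beta_j^\dagger$ contribute at most $\ve\sum_iS_i+\bar n\sum_i|K_{ii}|$. The other terms add up to $2\,{\rm Re}\sum_i\la\alpha_i\psi,Y_i^\dagger\psi\ra$, where $Y_i=\sum_jK_{ij}\beta_j$. We have
\[
\|Y_i^\dagger\psi\|^2\le\|Y_i\psi\|^2+\bar n\ve^2,\qquad\sum_i\|Y_i\psi\|^2\le\ve^2\sum_j\|\beta_j\psi\|^2 .
\]
By the Cauchy--Schwarz inequality it follows that
\[
\sum_{i,j}K_{ij}\la b_i^\dagger b_j\ra\le\sum_i\big(R_i+\bar n|K_{ii}|\big),\qquad R_i=2\ve S_i+2\ve\sqrt{\bar nS_i}.
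\]

Let ${\mathcal E}_i=\la h_i(\hat n_i)\ra-h_i(n_i)$. We have $h_i(n_i\pm a)-h_i(n_i)\ge av_i+Ua(a-1)/2$ and $S_i\le(\bar n+1)\la|\hat n_i-n_i|\ra$. Hence
\[
v_iS_i\le(\bar n+1){\mathcal E}_i,\qquad S_i\le(\bar n+1)(1+{\mathcal E}_i/U).
\]
If $v_i\ge4(\bar n+1)\ve$, the first bound gives
\[
{\mathcal E}_i-R_i\ge\frac{v_iS_i}{2(\bar n+1)}-2\ve\sqrt{\bar nS_i}\ge-C\ve^2/v_i .
\]
Otherwise the second gives $R_i\le3\ve S_i+\bar n\ve\le{\mathcal E}_i+C\ve$. In both cases ${\mathcal E}_i-R_i\ge-C\ve^2/(v_i+\ve)$.
\end{proof}

We set $J=td$ and introduce regularized susceptibilities
\begin{equation}
\chi_i^\delta=\frac{n_i+1}{p_i+\delta}+\frac{n_i}{q_i+\delta},\qquad X=\frac1N\sum_i\chi_i^\delta .
\end{equation}
They satisfy $1/(v_i+\delta)\le\chi_i^\delta\le(2\bar n+1)/\delta$.

\begin{lemma}
\label{lem_mf}
For $0<\eta<1$ there are $C_0>2\bar n+1$ and $c>0$, depending only on $\bar n$ and $\eta$, with the following property. If $t\Lambda\le\ve\le U/(3\bar n+3)$, $\delta=C_0\ve$ and $JX\ge1+\eta$, then
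\[
\rho_0\ge c\,\delta^2X/J-\bar n/N .
\]
\end{lemma}

\begin{proof}
Define $s>0$ by $(2\bar n+1)s^2=\eta\delta^2/8$. Take the product of the site states
\[
\sqrt{1-x_i^2-y_i^2}\,|n_i\ra+x_i|n_i+1\ra+y_i|n_i-1\ra,\qquad
x_i=\frac{s\sqrt{n_i+1}}{p_i+\delta},\quad y_i=\frac{s\sqrt{n_i}}{q_i+\delta}.
\]
Here $x_i^2+y_i^2\le\eta/8$. The on-site energy exceeds $h_i(n_i)$ by at most $s^2\chi_i^\delta$. The field is $\phi_i=\la b_i\ra=s\chi_i^\delta\sqrt{1-x_i^2-y_i^2}$, and the hopping energy is at most $-(J/N)(\sum_i\phi_i)^2+\ve\sum_i\phi_i^2$. For $C_0\ge4(2\bar n+1)/\eta$ we get
\[
E-E_{\rm at}\le Ns^2X\Big[1-\Big(1-\frac\eta8\Big)JX+\frac{2\bar n+1}{C_0}\Big]\le-\frac\eta2Ns^2X .
\]
On the other hand, apply Lemma~\ref{lem_lower} to the ground state with $K=t(A-dP)$, for which $\sum_i|K_{ii}|=J$. The rest of the hopping term is $-JB^\dagger B$. Since $\ve^2/(v_i+\ve)\le\ve\delta\chi_i^\delta$, we find
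\[
E-E_{\rm at}\ge-JN\rho_0-CN\delta^2X/C_0-\bar nJ .
\]
For $C_0$ large enough the two bounds give the claim.
\end{proof}

By (T2), $X$ converges to the average $X_\delta(\mu)$ of $\chi_i^\delta$ over the uniform law. As $\delta\downarrow0$ this increases to the mean-field susceptibility $\bar\chi(\mu)$. For $\mu\in I_n$,
\begin{equation}
\bar\chi(\mu)=\frac{n+1}W\ln\frac{p+W}p+\frac nW\ln\frac{q+W}q ,
\end{equation}
and $\bar\chi(\mu)=\infty$ for all other $\mu\ge0$. The regions $J\bar\chi<1$, which are non-empty when $W<U$, are the Mott lobes of the model with infinite-range hopping \cite{FWGF}.

\begin{theorem}
\label{th_large}
Fix $U,W>0$ and let $t=J/d$. The following statements hold for every typical sequence.
\begin{itemize}
\item[(i)] Let $R>0$ and $0<\eta<1/2$. There is $d_0=d_0(U,W,R,\eta)$ such that, whenever
\[
d\ge d_0,\qquad0\le\mu\le R,\qquad J\le R,\qquad W\le\big(\tfrac12-\eta\big)J\ln d,
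\]
either the system is superfluid or $\mu\in\cW_n\cap[\mu_n^-,\mu_n^+]$ for some $n\ge1$. In particular it is a superfluid or a Mott insulator at all these values of $\mu$, except possibly at the points $\mu_n^\pm$, where Theorem~\ref{th_window}(i) applies if it is not superfluid.
\item[(ii)] Fix $J>0$ and $\mu\ge0$. For all large enough $d$, the system is a Mott insulator if $J\bar\chi(\mu)<1$ and a superfluid if $J\bar\chi(\mu)>1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We can choose $\bar n$ depending only on $U,W,R$. Put $\ve=2R/\sqrt d$ and $\delta=C_0\ve$. Then $t\Lambda\le\ve$ for large $N$, and $\ve\le U/(3\bar n+3)$ for large $d$. Consider the distance between the interval $[\mu-W/2,\mu+W/2]$ and the set $\{0,U,2U,\dots\}$.

If it is at least $\delta$, then $\mu\in I_n$ for some $n\ge1$ and $p,q\ge\delta$. So $2\sqrt k\,t\chi\le(2\bar n+1)/C_0<1$, that is, $\mu\in\cW_n$. The alternative then follows from Theorem~\ref{th_window}(ii).

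If it is less than $\delta$, there is $\epsilon_*\in[-W/2,W/2]$ such that $v_i\le\delta+|\epsilon_i-\epsilon_*|$ for all $i$. Hence
\[
X_\delta\ge\frac1W\int_0^{W/2}\frac{\dd x}{x+2\delta}\ge\frac1W\ln\frac{W\sqrt d}{8C_0R}.
\]
For large $d$ the assumption on $W$ gives $JX_\delta>1+\eta$. The system is then superfluid by Lemma~\ref{lem_mf}.

(ii) Take $R=\max(J,\mu)$. If $J\bar\chi(\mu)>1$, choose $\eta\in(0,1)$ with $J\bar\chi(\mu)>1+\eta$. Since $\delta\to0$ as $d\to\infty$, Lemma~\ref{lem_mf} applies for large $d$.

If $J\bar\chi(\mu)<1$, then $\mu\in I_n$ for some $n$, and $\mu\in\cW_n$ for large $d$. The inequality $J\bar\chi<1$ also holds at two points $\mu\pm\zeta$ of $I_n$, with $\zeta>0$ independent of $d$. At these points the largest eigenvalue of $D^{1/2}tAD^{1/2}$ is at most $JN^{-1}\sum_i\chi_i+t\Lambda\chi$. This is less than one for large $d$ and $N$, so $\rho=n$ there by Theorem~\ref{th_ineq}. By (\ref{eq_plateau}), $\mu$ is in the interior of the plateau, and Theorem~\ref{th_window}(iii) applies.
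\end{proof}

Part (ii) shows that for $W<U$ both phases occur, and locates the boundary between them as $d\to\infty$. Part (i) shows that at finite $d$ no glass, however thin, lies along this boundary, including at the tips of the lobes. Within the bounded range considered, only values of $J$ below about $2W/\ln d$ are left out. They correspond to a disorder at least of order $t\,k\ln k$, the scale of the Anderson transition at large connectivity \cite{Abou,BST}.

\section{Isolated eigenvalue and strong repulsion}
\label{sec_iso}

We now fix any $k\ge2$. We first need a rigorous form of the isolated eigenvalue found in ref.~\cite{BST}. Let $H=-A+{\rm diag}(\epsilon_i)$ be the Anderson matrix, and let $E_0=-2\sqrt k-W/2$ be the edge of its band on the tree.

\begin{lemma}
\label{lem_iso}
Under (T1) and (T2), the smallest eigenvalue of $H$ converges to a limit $\lambda_1(W)\le E_0$ which depends only on $k$ and $W$. There is a threshold $W_1\in[2(\sqrt k-1)^2,\infty]$ such that $\lambda_1(W)<E_0$ exactly when $W<W_1$. If $W<W_1$ and $\nu>\lambda_1(W)$, there are $c,C>0$ and, for all large $N$, real vectors $\varphi$ with
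\[
\max_i|\varphi_i|\le C,\qquad\varphi\cdot(H-\nu)\varphi\le-cN .
\]
\end{lemma}

\begin{proof}
Let $\sigma_N$ be the spectral measure of $H$ in the vector ${\bf 1}/\sqrt N$. Its moments $N^{-1}\sum_i(H^r{\bf 1})_i$ are averages of bounded continuous local functions. By (T2), $\sigma_N$ converges to a measure $\sigma$ depending only on $k$ and $W$. Let $E_*$ be the minimum of the support of $\sigma$. We claim that $\lambda_1(W)=\min(E_*,E_0)$.

The upper limit of the smallest eigenvalue is at most $E_*$, by the convergence of $\sigma_N$. It is at most $E_0$ by the Lifshits argument. Indeed, by (T2) the graph eventually contains tree-like balls of any given radius in which all energies are arbitrarily close to $-W/2$, and the spectral radius of such a ball tends to $2\sqrt k$ as its radius grows.

Conversely, (T1) gives $H+dP\ge E_0-o(1)$. A normalized eigenvector $\psi$ with eigenvalue at most $E_0-\delta$ thus has $\|P\psi\|^2\ge\delta/d-o(1)$. The measure $\sigma_N$ has at least this mass at the eigenvalue. So any limit point of the smallest eigenvalue below $E_0$ is an atom of $\sigma$, which proves the claim.

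Write $\epsilon_i=W\xi_i$ with $|\xi_i|\le1/2$. The matrix $H+W/2$ increases with $W$, so $\lambda_1(W)+W/2$ is non-decreasing, and it is Lipschitz. This gives the threshold $W_1$. The constant trial vector gives $\lambda_1(W)\le-d$, whence $W_1\ge2(d-2\sqrt k)=2(\sqrt k-1)^2$.

Finally, if $W<W_1$ then $E_*=\lambda_1(W)<\nu$. By the Weierstrass theorem there is a polynomial $Q$ with $\int Q(x)^2(x-\nu)\,\sigma(\dd x)<0$. The vector $\varphi=Q(H){\bf 1}$ has the required properties.
\end{proof}

For $k=2$ the lower bound on $W_1$ is $0.343$, to be compared with the numerical estimate $0.36$ of ref.~\cite{BST}. The same bound appears in the condition of ref.~\cite{AW} for a delocalized band edge.

For large $U$, a particle added to the Mott state of density $n$ hops with amplitude $(n+1)t$, and a hole with amplitude $nt$. The next theorem says that the transition is direct as soon as the corresponding Anderson model has an isolated eigenvalue.

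\begin{theorem}
\label{th_iso}
Fix $k\ge2$, $n\ge1$, $t>0$ and a typical sequence. Let $t'=(n+1)t$, assume $0<W<t'W_1$, and put
\[
\nu_1=t'\lambda_1(W/t'),\qquad\nu_0=-2\sqrt k\,t'-W/2,\qquad\mu_{\rm c}=U\big(n-\tfrac12\big),
\]
so that $\nu_1<\nu_0$. Let $0<\eta<(\nu_0-\nu_1)/2$. For all large enough $U$,
\begin{equation}
|\mu_n^+-Un-\nu_1|\le\eta ,
\end{equation}
and the system is
\begin{itemize}
\item a Mott insulator for $\mu_{\rm c}<\mu<\mu_n^+$,
\item a superfluid for $\mu_n^+<\mu\le Un+\nu_0-\eta$.
\end{itemize}
With $t'=nt$ in the assumption and the definitions, the mirror statement holds at the lower edge. Namely $|\mu_n^--U(n-1)+\nu_1|\le\eta$, and the system is a Mott insulator for $\mu_n^-<\mu<\mu_{\rm c}$ and a superfluid for $U(n-1)-\nu_0+\eta\le\mu<\mu_n^-$.
\end{theorem}

\begin{proof}
Write $\mu=Un+\nu$ and $H'=-t'A+{\rm diag}(\epsilon_i)$. Then $p_i=\epsilon_i-\nu$ and $q_i=U-p_i$. The constants below do not depend on $N$ or $U$.

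\emph{The window.} At $\mu_{\rm c}$ we have $\chi=O(1/U)$. At $\nu=\nu_0-\eta$,
\[
2\sqrt k\,t\chi=\frac{2\sqrt k\,t'}{2\sqrt k\,t'+\eta}+O(1/U).
\]
For large $U$ the window $\cW_n$ therefore contains $[\mu_{\rm c},Un+\nu_0-\eta]$.

\emph{The plateau reaches $\nu_1-\eta$.} At $\mu_{\rm c}$ we have $td\chi<1$, so $\rho=n$ by Theorem~\ref{th_ineq}. At $\nu=\nu_1-\eta$ the $p_i$ lie in a fixed compact subset of $(0,\infty)$. Hence $1/\chi_i=p_i/(n+1)+O(1/U)$ and
\[
{\rm diag}(1/\chi_i)-tA=\frac{H'-\nu}{n+1}+O(1/U).
\]
By Lemma~\ref{lem_iso} this matrix is positive definite for large $U$ and $N$, so again $\rho=n$. By (\ref{eq_plateau}) the plateau contains $[\mu_{\rm c},Un+\nu_1-\eta]$.

\emph{It stops before $\nu_1+\eta$.} For $\mu\in I_n$, the quantity $E_{\rm at}/N+n\mu$ tends to $e_0=Un(n-1)/2$. At $\mu_{\rm c}$ all $v_i$ are at least $(U-W)/2$. Lemma~\ref{lem_lower} with $K=tA$ and $\ve=td$ gives
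\begin{equation}
\label{eq_center}
F_n(\mu_{\rm c})\ge e_0-C/U .
\end{equation}
At $\nu=\nu_1+\eta$, let $\varphi$ be the bounded vector given by Lemma~\ref{lem_iso} for $H'/t'$ and $\nu/t'$. Take the product of the site states $\sqrt{1-s^2\varphi_i^2}\,|n\ra+s\varphi_i|n+1\ra$. Its energy is
\[
E_{\rm at}+s^2\,\varphi\cdot(H'-\nu)\varphi+O(s^4N).
\]
For a small fixed $s$ this gives $F_n(Un+\nu_1+\eta)\le e_0-c$, with $c>0$ independent of $U$. By (\ref{eq_center}), this point is not a maximizer of $F_n$ when $U$ is large.

We have thus located $\mu_n^+$, and it lies in the window. The two phases are identified by Theorem~\ref{th_window}.

For the lower edge write $\mu=U(n-1)-\nu$, so that $q_i=-\epsilon_i-\nu$. The same three steps apply with $H'=-ntA-{\rm diag}(\epsilon_i)$ and with $|n-1\ra$ in place of $|n+1\ra$. Lemma~\ref{lem_iso} can be used because the energies $-\epsilon_i$ also satisfy (T2).
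\end{proof}

In particular, on a Bethe lattice of any connectivity $k+1\ge3$, both edges of the $n$-th Mott plateau are direct transitions if $0<W<2nt(\sqrt k-1)^2$ and $U$ is large enough.

\section{Conclusion}

We have proved that the disordered Bose--Hubbard model on Bethe lattices can pass directly from the Mott insulator to the superfluid. This happens at strong repulsion whenever the quasi-particles have an isolated eigenvalue, and at large connectivity in the whole range of Theorem~\ref{th_large}.

The rare regions invoked by the theorem of inclusions do exist on these graphs, and the window (\ref{eq_window}) is computed with the most favorable potential that they can have. But a finite region of a tree offers a kinetic energy of only $-2\sqrt k\,t$, whereas the uniform mode of the whole graph offers $-(k+1)t$. The condensate can therefore appear before any rare region has lost its gap. On a finite-dimensional torus $\Lambda/d\to1$, the two rates in (\ref{eq_main}) coincide, and the argument gives no condensation, in agreement with refs.~\cite{FWGF,Pollet}.

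Several questions remain open. We have not determined the order of the transition, nor shown that $\mu_n^\pm$ is exactly the same for all typical sequences. Our Mott phase is characterized in the thermodynamic limit. The exact equality $\rho=n$ at finite $N$ is proved only under the last condition of Theorem~\ref{th_ineq}, which leaves out a small neighborhood of the edges. The tips of the lobes at small connectivity are not covered. Finally, we expect a Bose glass to appear at strong repulsion once $W>t'W_1$, which would make the condition of Theorem~\ref{th_iso} sharp, but we have not proved this.

\end{document}
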